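# A Short Proof of the GRIM-MCMC Mixing Bound for Layered Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2019) introduced GRIM-MCMC, a Markov chain that samples from the Plackett-Luce model conditioned on a *partial order*. Their main theorem bounds its mixing time on layered-structure preferences by $O(\eta^{m^*}\ln\epsilon^{-1})$, where $m^*$ is the number of compared alternatives and $\eta$ is the ratio of the largest weight to the smallest.

We give a short, self-contained proof based on one telescoping sum. It gives the explicit bound $\lceil\eta^{m^*}\ln\epsilon^{-1}\rceil$ and holds for every order in which the alternatives are inserted.

## Introduction

The Plackett-Luce model (PL) (Plackett 1975; Luce 1959) is a distribution over full rankings, but observed preferences are often incomplete. Liu et al. (2019) learn PL and its mixtures from such data by completing each observation at random. One of their samplers builds a completion one alternative at a time, using the generalized repeated insertion method (GRIM), and corrects the bias by the Metropolis-Hastings rule. Their Theorem 4 bounds the number of correction steps needed when the observation is a sequence of layers.

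The published argument derives a product formula for the GRIM distribution, compares its normalization factors across pairs of rankings, and applies a spectral result of Liu (1996). It leaves two points unsettled. First, its inequality (7) bounds the $t$-th factor by $\eta^t$, so multiplying the factors as printed gives an exponent that can be quadratic in $m^*$. Second, it assumes that the layers are inserted from the top down, although the GRIM distribution depends on the insertion order (Example 1).

We therefore ask: *Is there a direct reason why GRIM is never more than a factor $\eta^{m^*}$ below its target?*

**Our Contributions.** We prove the theorem, with exponent $m^*$ and for all insertion orders, from a single observation. PL probabilities can be rescaled to a function $f\ge 1$ whose average over the possible outcomes of an insertion is at most $\eta$ times its previous value (Lemma 1.1). The proof needs no exactness theorem for repeated insertion, no pairwise comparison of normalization factors, and no spectral theory. It uses no outside results.

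**Related Work.** We know of no proof of this theorem other than the argument of Liu et al. (2019), and we keep their plan of bounding the ratio of target to proposal. Repeated insertion is due to Doignon, Pekeč, and Regenwetter (2004). Lu and Boutilier (2014) developed GRIM and its Metropolis correction for Mallows' model.

The step from a ratio bound to a mixing bound is the classical minorization argument (Tierney 1994; Mengersen and Tweedie 1996; see also Wang 2020). We include its few lines for completeness.

Our function $f$ has two relatives. Hino, Fujimoto, and Murata (2010) bound the likelihood of a layered preference from below by replacing the PL denominators with larger, order-independent ones (see also Ma et al. 2021). We use a different replacement, suited to insertion. Inequalities that bound a sum over the children of a node by a value at the parent underlie self-reducible rejection sampling (Huber 2006; Kuck et al. 2019), and Lemma 1.1 has this form.

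## Preliminaries

Let $\mathcal C$ be a finite set of alternatives. Each $a\in\mathcal C$ has a weight $\theta_a>0$, and $\eta=\theta_{\max}/\theta_{\min}$. For a ranking $R$ of a subset $A\subseteq\mathcal C$ and $a\in A$, let $S_a(R)$ be the total weight of $a$ and the alternatives below it in $R$.

**Definition 1 (Plackett-Luce model)** *The probability of a ranking $R$ of $A$ is*
$$\Pr\nolimits_{\rm PL}(R)=\prod_{a\in A}\frac{\theta_a}{S_a(R)}.$$

Multiplying all weights by a constant changes neither $\Pr_{\rm PL}$ nor $\eta$, so we assume throughout that
$$1\le\theta_a\le\eta\qquad\text{for all }a\in\mathcal C.$$

**Definition 2 (Layered-Structure Preferences)** *A partial order $V$ on a set $\mathcal{ES}\subseteq\mathcal C$ is layered-structured if $\mathcal{ES}$ can be partitioned into layers $C_1,\dots,C_l$ so that $V$ places $a\in C_i$ above $b\in C_j$ exactly when $i<j$.*

Write $m^*=|\mathcal{ES}|$. A ranking of a subset of $\mathcal{ES}$ is *consistent* if it violates no comparison of $V$. The set $\mathrm{Ext}(V)$ of consistent rankings of $\mathcal{ES}$ has $N=\prod_i|C_i|!$ elements. The target distribution on this set is
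$$\pi(R)=\frac{\Pr_{\rm PL}(R)}{\sum_{R'\in\mathrm{Ext}(V)}\Pr_{\rm PL}(R')}.$$

The next definition gives the proposal and the chain in Algorithms 2 and 3 of Liu et al. (2019).

**Definition 3 (GRIM and $\mathcal M_{\rm PL}$)** *Fix any enumeration $c_1,\dots,c_{m^*}$ of $\mathcal{ES}$, called the insertion order. GRIM starts from the empty ranking $R^{(0)}$. At step $t$ it chooses $R^{(t)}$ among the consistent rankings obtained by inserting $c_t$ into $R^{(t-1)}$, with probability proportional to $\Pr_{\rm PL}(R^{(t)})$. Let $q$ be the distribution of $R^{(m^*)}$.*

*From a state $\beta\in\mathrm{Ext}(V)$, the chain $\mathcal M_{\rm PL}$ draws $\gamma$ from $q$ and moves there with probability $\min\left\{1,\frac{\pi(\gamma)q(\beta)}{\pi(\beta)q(\gamma)}\right\}$. Otherwise it stays at $\beta$.*

For $0<\epsilon<1$, the *mixing time* is the least number of steps after which the chain, from every initial state, is within total variation distance $\epsilon$ of $\pi$.

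**Example 1** *Let $C_1=\{a,b\}$, $C_2=\{c\}$ and $(\theta_a,\theta_b,\theta_c)=(1,2,1)$. Then $q(a\succ b\succ c)$ is $1/3$ under the insertion order $a,b,c$, and $2/5$ under the insertion order $c,a,b$.*

## The Mixing Time of GRIM-MCMC

**Theorem 1** *For every layered-structure preference and every insertion order, the mixing time of $\mathcal M_{\rm PL}$ is at most $\lceil\eta^{m^*}\ln\epsilon^{-1}\rceil$.*

**Proof:** Let $R$ be a consistent ranking of $A\subseteq\mathcal{ES}$. Define $U_a(R)$ as the sum $S_a(R)$ with every weight from $a$'s own layer, including $\theta_a$, raised to $\eta$. Put
$$f(R)=\prod_{a\in A}\frac{U_a(R)}{S_a(R)}\ \ge\ 1,$$
with $f=1$ on the empty ranking.

If $a$ is the $k$-th lowest member of its layer in $R$, then $U_a(R)=T+k\eta$, where $T$ is the total weight of the members of $A$ in lower layers. So $\prod_aU_a(R)$ depends only on $A$, and $f$ is proportional to $\Pr_{\rm PL}$ on the consistent rankings of $A$. We may therefore use $f$ in place of $\Pr_{\rm PL}$ in the definitions of both $\pi$ and GRIM.

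**Lemma 1.1** *Let $R$ be a consistent ranking that omits $c\in\mathcal{ES}$, and let $R_0,\dots,R_{n-1}$ be the consistent rankings obtained by inserting $c$ into $R$. Then*
$$\sum_{i=0}^{n-1}f(R_i)\le n\eta\,f(R).$$

**Proof:** The ranking $R$ contains $n-1$ members of $c$'s layer. Index the insertions so that $R_i$ places $c$ above exactly $i$ of them. Let $T$ be the total weight of the alternatives of $R$ in lower layers. For $0\le k\le n-1$, let $s_k$ be $T$ plus the weight of the $k$ lowest members of $c$'s layer in $R$. Then $s_k\ge T+k$.

Passing from $R$ to $R_i$ affects the factors $U_a/S_a$ of $f$ as follows.

- In lower layers, nothing changes.
- In higher layers, $U_a$ and $S_a$ both grow by $\theta_c$. Since $U_a\ge S_a$, their ratio does not increase.
- In $c$'s layer, there is one new numerator $T+n\eta$ and one new denominator $s_i+\theta_c$. Each old denominator $s_k$ with $k>i$ becomes $s_k+\theta_c$.

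Let $P_i=\prod_{k=i}^{n-1}\frac{s_k}{s_k+1}$, with $P_n=1$. Since $\theta_c\ge1$,
$$\frac{f(R_i)}{f(R)}\le\frac{T+n\eta}{s_i+1}\prod_{k=i+1}^{n-1}\frac{s_k}{s_k+1}=(T+n\eta)(P_{i+1}-P_i).$$
Also $P_0\ge\prod_{k=0}^{n-1}\frac{T+k}{T+k+1}=\frac{T}{T+n}$. Summing over $i$ gives
$$\sum_{i=0}^{n-1}\frac{f(R_i)}{f(R)}\le(T+n\eta)(1-P_0)\le n\,\frac{T+n\eta}{T+n}\le n\eta.\qquad\square$$

**Lemma 1.2** *For every $R\in\mathrm{Ext}(V)$, we have $q(R)\ge\eta^{-m^*}\pi(R)$.*

**Proof:** GRIM outputs $R$ exactly when each $R^{(t)}$ is the restriction of $R$ to $\{c_1,\dots,c_t\}$. Let $n_t$ be the number of choices at step $t$. The $k$-th alternative inserted from any layer has $k$ choices, so $\prod_tn_t=N$. By Lemma 1.1,
$$q(R)\ge\prod_{t=1}^{m^*}\frac{f(R^{(t)})}{n_t\,\eta\,f(R^{(t-1)})}=\eta^{-m^*}\,\frac{f(R)}{N}.$$
On the other hand, $f\ge1$ gives $\pi(R)=f(R)\big/\sum_{R'\in\mathrm{Ext}(V)}f(R')\le f(R)/N$. $\square$

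To finish, put $\delta=\eta^{-m^*}$ and let $K$ be the transition matrix of $\mathcal M_{\rm PL}$. By Definition 3 and Lemma 1.2,
$$K(\beta,\gamma)\ge\pi(\gamma)\min\left\{\frac{q(\gamma)}{\pi(\gamma)},\frac{q(\beta)}{\pi(\beta)}\right\}\ge\delta\,\pi(\gamma).$$
The first inequality is an equality when $\beta\ne\gamma$. Hence $\pi(\beta)K(\beta,\gamma)$ is symmetric in $\beta$ and $\gamma$, and $\pi$ is stationary.

The lower bound lets us realize each step as a fresh draw from $\pi$ with probability $\delta$, whatever the current state, and as some other move otherwise. Run two copies of the chain, one of them started from $\pi$. Let them share the fresh draws and move together once they agree. After $I\ge1$ steps they differ with probability at most $(1-\delta)^I\le e^{-\delta I}$. This bounds the total variation distance from $\pi$, and it is at most $\epsilon$ when $I\ge\eta^{m^*}\ln\epsilon^{-1}$. $\square$

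**Remark for the Uncompared Alternatives.** After running the chain, the sampler of Liu et al. (2019) inserts the alternatives of $\mathcal C\setminus\mathcal{ES}$ without constraints. This stage is outside the theorem, but it preserves the guarantee. A PL ranking can be generated by sorting independent Gumbel variables with locations $\ln\theta_a$ (Yellott 1977), so its restriction to a subset is again PL. An unconstrained insertion thus takes $R$ to $R'$ with probability $\Pr_{\rm PL}(R')/\Pr_{\rm PL}(R)$. The final stage therefore maps $\pi$ to PL on $\mathcal C$ conditioned on $V$, and applying the same random map to two distributions cannot increase their total variation distance.

## Conclusions and Future Work

The mixing bound for GRIM-MCMC on layered-structure preferences follows from one inequality about a single insertion, whatever the insertion order. The layers matter because they make both $\prod_aU_a$ and the number of available positions independent of the current ranking. It would be interesting to find a similar rescaling for partial orders in which the number of positions depends on earlier choices.
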